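# Hemispheres Count the Switches Needed for Tracking with the Continuity Equation of Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adu and Gharesifard [1] study whether the continuity equation of Transformers can follow prescribed curves of probability measures on the sphere under one piecewise constant control. We ask how many constant pieces this takes. For $d\ge3$ and distinct, absolutely continuous initial measures of full support, we determine the answer at every accuracy $\epsilon$, up to an additive constant 21. It is the least number of time intervals on each of which some hemisphere loses no mass along any of the curves, after perturbing the curves by less than $\epsilon$. In particular, $L$-Lipschitz curves on $[0,T]$ need at most $LT/\epsilon+23$ pieces, whatever the dimension and the number of curves. The hemispheres appear because the feed-forward layer has exactly $d$ neurons. With one more neuron and $d\ge4$, 22 pieces track any continuous curves to any accuracy.

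## I. INTRODUCTION

In the interacting particle description of Transformers [2], tokens move on the unit sphere $\mathcal S:=\mathcal S^{d-1}$ and depth plays the role of time. Adu and Gharesifard [1] regard the weights as controls and study the system

$$\partial_t\mu_{it}+\nabla\cdot\big(F[\mu_{it}]\,\mu_{it}\big)=0,\qquad i\in[n]:=\{1,\dots,n\},\tag{1}$$

$$F[\mu](x):=\mathbf P_x\Big(W\sigma\big(V_1a_{B_1}[\mu](x)+V_2a_{B_2}[\mu](x)+b\big)\Big).\tag{2}$$

Here:

1) $\mathbf P_x:=I-xx^\top$ projects onto the tangent space at $x$, and $\sigma$ is the componentwise ReLU.

2) An attention head is the map
$$a_B[\mu](x):=\frac{\int e^{\langle Bx,y\rangle}y\,d\mu(y)}{\int e^{\langle Bx,y\rangle}d\mu(y)}.$$
In the notation of [1], $B_k=M_k^\top Q_k$. We take the query and key matrices square, so that $B_k$ is arbitrary.

3) The controls $W,V_k,B_k\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$ are piecewise constant in time and do not depend on $i$.

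The subject of [1] is tracking: each $\mu_{it}$ should stay close to a given $\nu_{it}$ at all times. The time partition used there is refined as the tolerance decreases. A constant piece is a block of layers with tied weights, so the number of pieces counts the distinct layers of the network. This suggests the following question.

*Problem 1.1:* What is the least number of pieces needed to track given curves within $\epsilon$? For which curves does it stay bounded as $\epsilon\to0$?

The answer rests on a feature of (2). Since $W$ is square and $\sigma\ge0$, every constant control leaves some hemisphere forward invariant. We prove that, up to 21 pieces, this is the only reason ever to switch.

Earlier switch counts concern the terminal state. For Neural ODEs, the constructions begun in [4] give $O(1+(w\epsilon^d)^{-1})$ switches for transport at width $w$ [5], and at best order $\epsilon^{-d}$ in [6]. For a closely related Transformer model, [7] approximately steers $n$ measures to $m$-atomic targets with $O((m+d)n)$ switches. Tracking by Neural ODEs is established in [3], and finitely many observables of a non-local equation are controlled through Lie brackets in [8]. We know of no earlier matching bounds for tracking, nor of any upper bound for it that is independent of the accuracy.

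Our construction uses non-locality in an essential way. Twenty pieces write a function into the log-density of each measure inside two tiny caps. Afterwards, two heads at different temperatures read its gradient, and this drives the rest of the mass. Storing a program in tokens is an idea from looped Transformers [10] and prompting [11]. The link between attention and the gradient of the log-density appears in [12]. The writing stage borrows compression and disentangling from [4], [7], the Laplace transform argument of [9], and Yarotsky's use of Kronecker's theorem [13].

Section II collects two estimates on attention. Section III states the results, and Section IV proves them.

## II. PRELIMINARIES ON ATTENTION AT LOW TEMPERATURE

We use the Euclidean distance on $\mathcal S$, with closed balls $\mathcal B(x,s)$ and 1-Wasserstein distance $\mathcal W_1$. The absolutely continuous probability measures form the set $\mathcal P_{ac}(\mathcal S)$. We write
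$$\hat q:=q/|q|,\qquad \hat Bx:=Bx/|Bx|,\qquad H_e:=\{x\in\mathcal S:\langle x,e\rangle>0\}.$$

For a fixed control, (2) is bounded and Lipschitz in $(x,\mu)$. Hence (1) has a unique solution, which depends continuously on its initial value, uniformly on bounded time intervals [14], [7]. The solution is the pushforward of its initial value by a bi-Lipschitz characteristic flow, so absolute continuity is preserved.

Two elementary facts will be used. First, rescaling $W$ changes the duration of a piece at will. Second, (2) contains every field

$$\mathbf P_x\big(L_1a_{B_1}[\mu](x)+L_2a_{B_2}[\mu](x)+c\big)\tag{3}$$

for which $L_1$ and $L_2$ have their ranges in a common hyperplane. Indeed $|a_B|\le1$, so large biases keep $d-1$ neurons in their linear regime, and the last neuron supplies an arbitrary constant vector. With $d+1$ neurons, $L_1$ and $L_2$ are unrestricted.

*Lemma 2.1:* If $Bx\neq0$ and $s>0$, then
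$$|a_B[\mu](x)-\hat Bx|^2\le s^2+\frac2{|Bx|}\log\frac1{\mu(\mathcal B(\hat Bx,s))}.$$

*Proof:* The function $\Lambda_\mu(q):=\log\int e^{\langle q,y\rangle}d\mu(y)$ is convex and vanishes at $0$. For $q=Bx$ and $a=a_B[\mu](x)=\nabla\Lambda_\mu(q)$, this gives
$$\langle a,q\rangle\ge\Lambda_\mu(q)\ge|q|(1-s^2/2)+\log\mu(\mathcal B(\hat q,s)).$$
Finally, $|a-\hat q|^2\le2-2\langle a,\hat q\rangle$. ∎

Call a control *ideal* if its field is (2) with $a_{B_1}[\mu](x)$ replaced by $x$.

*Lemma 2.2:* The solutions for an ideal control are the uniform limits, as $\kappa\to\infty$, of the solutions of (1) with $B_1=\kappa I$ and the same remaining weights.

*Proof:* Partition $\mathcal S$ into $M(s)$ sets of diameter at most $s$. The entropy of this partition is at most $\log M(s)$, so Lemma 2.1 gives
$$\int|a_{\kappa I}[\mu](x)-x|^2d\mu(x)\le s^2+\tfrac2\kappa\log M(s)$$
for every $\mu$. The ideal field is Lipschitz in $(x,\mu)$. Gronwall's inequality for the $L^1(\mu_0)$ distance between the two characteristic flows completes the proof. ∎

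## III. MAIN RESULTS

An *ensemble* is a tuple $\nu=(\nu_i)_{i\in[n]}$ with $\nu_i\in C([0,T];\mathcal P_{ac}(\mathcal S))$, where $T>0$ is arbitrary. Set
$$\operatorname{dist}(\mu,\nu):=\max_{i\in[n]}\ \sup_{t\in[0,T]}\mathcal W_1(\mu_{it},\nu_{it}).$$
Let $\mathsf N_\epsilon(\nu)$ be the least number of pieces of a control whose solution from $\mu_{i0}=\nu_{i0}$ satisfies $\operatorname{dist}(\mu,\nu)<\epsilon$.

The *hemisphere number* $\mathsf h(\nu)\in\mathbb N\cup\{\infty\}$ is the least $h$ for which $[0,T]$ splits into consecutive closed intervals $I_1,\dots,I_h$, with unit vectors $e_1,\dots,e_h$, such that

$$t\mapsto\nu_{it}(H_{e_l})\ \text{ is nondecreasing on }I_l\text{ for all }i\text{ and }l.\tag{4}$$

Its version at accuracy $\epsilon$ is the minimum over ensembles
$$\mathsf h_\epsilon(\nu):=\min\{\mathsf h(\tilde\nu):\ \tilde\nu_{i0}=\nu_{i0}\text{ for all }i,\ \operatorname{dist}(\tilde\nu,\nu)<\epsilon\}.$$

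*Assumption 3.1:* The measures $\nu_{10},\dots,\nu_{n0}$ are pairwise distinct and have full support.

*Theorem 3.1:* Let $d\ge3$ and let $\nu$ satisfy Assumption 3.1. Then, for every $\epsilon>0$,
$$\mathsf h_\epsilon(\nu)\le\mathsf N_\epsilon(\nu)\le\mathsf h_\epsilon(\nu)+21.$$
Moreover, $\mathsf h_\epsilon(\nu)\uparrow\mathsf h(\nu)$ as $\epsilon\downarrow0$. Thus $\mathsf N_\epsilon(\nu)$ stays bounded if and only if $\mathsf h(\nu)<\infty$.

For example, antipodally symmetric ensembles have $\mathsf h=1$. So does a single curve on a short time interval, if the mass of some hemisphere is $C^1$ in time with nonzero derivative at $0$. In both cases 22 pieces suffice at every accuracy.

*Corollary 3.1:* Let $d\ge3$.

1) If $\nu$ satisfies Assumption 3.1 and each $\nu_i$ is $L$-Lipschitz for $\mathcal W_1$, then $\mathsf N_\epsilon(\nu)\le LT/\epsilon+23$.

2) Let $T=1$ and $v(t):=\frac1{4d}(1+t,t^2,\dots,t^d)$. Let $\nu$ consist of the two curves with densities $1\pm\langle v(t),x\rangle$ with respect to the uniform probability measure. Then $\mathsf N_\epsilon(\nu)\asymp\epsilon^{-1/(2d)}$ as $\epsilon\to0$, with constants depending on $d$.

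Statement 1 applies to solutions of non-local continuity equations with speed at most $L$, which are the targets in [1]. Statement 2 shows that even two analytic curves can need unboundedly many pieces. One more neuron removes this obstruction.

*Theorem 3.2:* Let $d\ge4$, and give (2) $d+1$ neurons, so that $W\in\mathbb R^{d\times(d+1)}$, $V_k\in\mathbb R^{(d+1)\times d}$ and $b\in\mathbb R^{d+1}$. Let $\nu$ satisfy Assumption 3.1, and let $\epsilon>0$ and $\tau\in(0,T)$. Then a control with at most 22 pieces, constant on $[\tau,T]$, achieves $\operatorname{dist}(\mu,\nu)<\epsilon$.

No positional encoding is used. The results concern the measures, and make no claim about velocity fields. We give no bound on the size or precision of the weights, and we have not optimized the constant 21.

## IV. PROOFS OF MAIN RESULTS

Subsection A proves the lower bound. Subsections B and C show how to write a program into the measures and how to read it. Subsection D designs the program, and Subsection E combines these steps.

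### A. Bounding the number of pieces from below

*Proposition 4.1:* Every ensemble satisfies $\mathsf h_\epsilon(\nu)\le\mathsf N_\epsilon(\nu)$, and $\mathsf h_\epsilon(\nu)\uparrow\mathsf h(\nu)$ as $\epsilon\downarrow0$.

*Proof:* For each square $W$ there is a unit vector $e$ with $W^\top e\ge0$ componentwise. Take $e$ along $W^{-\top}(1,\dots,1)^\top$ if $W$ is invertible, and in $\ker W^\top$ otherwise. On a constant piece, write $F=\mathbf P_xG$ with $G=W\sigma(\cdots)$. Then $\langle G,e\rangle\ge0$, and along characteristics
$$\tfrac d{dt}\langle x,e\rangle\ge-\langle G,x\rangle\langle x,e\rangle.$$
So $H_e$ is forward invariant for every $i$. A solution with $m$ pieces therefore has $\mathsf h(\mu)\le m$, which proves the first claim.

Clearly $\mathsf h_\epsilon$ is monotone in $\epsilon$ and at most $\mathsf h$. Suppose that $\nu^k\to\nu$ with $\mathsf h(\nu^k)\le m$. Along a subsequence, the partitions converge and the normals $e_l^k$ converge to some $e_l$. Since $\nu_{it}(\partial H_{e_l})=0$, we have $\nu^k_{it}(H_{e_l^k})\to\nu_{it}(H_{e_l})$, and the limit is continuous in $t$. Hence (4) holds on the limiting intervals, and $\mathsf h(\nu)\le m$. ∎

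### B. Writing in a cap

Let $d\ge3$. A *move* is the time-one map of a field $\sum_{m=1}^dw_m\sigma(\langle v_m,\xi\rangle+b_m)$ on $\mathbb R^{d-1}$. The class of moves is invariant under affine conjugation.

*Lemma 4.1:* Let $\omega$ be a finite, compactly supported, absolutely continuous measure on $\mathbb R^{d-1}$, and let $f:\mathbb R\to\mathbb R^{d-1}$ be Borel. Then $\xi\mapsto f(\xi_2)$ is a limit in $\omega$-measure of compositions of seven moves.

*Proof:* Moves are continuous. It therefore suffices to compose seven maps, each of which is a limit of moves in measure for the image of $\omega$ at that stage. The approximants are then chosen from last to first.

An affine projection $\pi$ is such a limit. Indeed, on bounded sets the field $\pi(\xi)-\xi$ needs $d-1$ linear neurons and a constant one, and its flow converges to $\pi$.

We also need a planar twist. For $a,R>0$, put
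$$\ell_1=\xi_2,\qquad\ell_2=a\Big(\xi_1-1-\frac{\xi_2}{2R}\Big),\qquad\ell_3=-a\Big(\xi_1+\frac{\xi_2}{2R}\Big),$$
and $\mathcal H=\frac12\sum_m\sigma(\ell_m)^2$. The field $(\partial_2\mathcal H,-\partial_1\mathcal H)$ has three neurons, of which at most two are active at any point. For $s>0$, the convex curve $\{\mathcal H=s^2/2\}$ is a periodic orbit. It crosses the wedge $\{\ell_1>0,\ \ell_2\le0,\ \ell_3\le0\}$ horizontally, at height $s$ and speed $s$, along a segment of length $1+s/R$.

The rest of the orbit consists of two straight arcs, run at speed at least $as$, and three corners. In the corners, the two active $\ell_m$ make a quarter turn at angular speeds $a$, $a^2/R$ and $a$. So the time spent outside the wedge tends to $0$ as $a\to\infty$. On the wedge, the time-$t$ map thus converges to

$$(\xi_1,\xi_2)\mapsto\big(\xi_1+t\xi_2\ \bmod\ (1+\xi_2/R),\ \xi_2\big),\tag{5}$$

wherever the image is interior to the wedge.

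By affine conjugation, we may assume $\xi_2>0$ on the support of $\omega$. By density, we may assume that $f(s)$ depends only on $j=\lfloor\frac12+Ns\rfloor$ for some $N\ge2$, and that its finitely many relevant values are pairwise distinct in each coordinate. Apply the following three maps.

1) Project $\xi$ to $(\frac12,s,0,\dots,0)$, where $s=\xi_2$.

2) Apply (5) with $t=N$ and let $R\to\infty$. For almost every $s$, this gives $(\frac12+Ns-j,s,0,\dots,0)$.

3) Apply the projection $\xi\mapsto\frac{N\xi_2-\xi_1}{N-1}(1,\dots,1)$.

We reach the finitely many points $\frac{j-1/2}{N-1}(1,\dots,1)$, which are distinct in each coordinate.

Now take planar points with distinct heights $s_j>0$. Their frequencies under (5) are $Rs_j/(R+s_j)$. These are rational functions of $R$ with distinct poles, so their values are linearly independent over $\mathbb Q$ for all but countably many $R$. By Kronecker's theorem, a linear flow on a torus with such frequencies has dense forward orbits. Hence a limit of moves changes the first coordinates to arbitrary values and keeps the heights. Here an affine conjugation first places the initial and desired values in $(0,1)$.

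With $d$ neurons we can do this in $\lfloor d/3\rfloor$ disjoint coordinate planes at once. Since $2\lfloor d/3\rfloor\le d-1\le4\lfloor d/3\rfloor$, four rounds give every coordinate its desired values. The points remain distinct in each coordinate after every round. ∎

*Proposition 4.2:* Let $D=\{x\in\mathcal S:\langle x,p\rangle>\beta\}$, with $p\in\mathcal S$ and $0<\beta<1$. Let $\mu_1,\dots,\mu_n\in\mathcal P_{ac}(\mathcal S)$ have pairwise distinct restrictions to $\mathcal S\setminus D$. Let $\rho_i$ be a probability measure equal to $\mu_i$ outside $D$. Then, for every $\epsilon>0$, there is an ideal control with ten pieces whose field vanishes outside $D$ and which takes each $\mu_i$ to within $\epsilon$ of $\rho_i$.

*Proof:* Put $z=\langle x,p\rangle$ and $g(z)=\sigma(z-\beta)/(1-\beta)$, and let $\varphi_s$ be the flow of $g\,\mathbf P_xp$. Define $E(x)=e^{G(z)}\mathbf P_px$, where
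$$G(1)=0,\qquad G'(z)=\frac{zg(z)-1}{g(z)(1-z^2)}.$$
The function $G$ is smooth on $(\beta,1]$ and tends to $+\infty$ at $\beta$. Thus $E:D\to p^\perp\cong\mathbb R^{d-1}$ is a diffeomorphism, with $dE_p=I$ and $E\circ\varphi_s=e^{-s}E$.

Let the first piece be $\varphi_s$ and the last be $\varphi_{-s}$. In between, use the coordinate $\xi=E(x)/\varrho$, where $\varrho=e^{-s}$. It remains to take $\omega_i:=E_\#(\mu_i|_D)$ weakly close to $E_\#(\rho_i|_D)$ with eight pieces.

Given a move, consider the ideal field
$$\mathbf P_x\sum_{m=1}^dw_m\,\sigma\big(\langle v_m,x\rangle+\varrho b_m-A(1-z)\big).$$
For $A$ large and fixed, it vanishes outside $D$. For bounded $\xi$ we have $1-z=O(\varrho^2)$. So, in the coordinate $\xi$, this field converges locally uniformly to the field of the move as $\varrho\to0$. The flows converge as well.

The second piece separates the measures. Let $\bar\mu_i$ be $\mu_i$ with its mass in $D$ collapsed to $p$. These measures are distinct, so the analytic maps $\nabla\Lambda_{\bar\mu_i}$ are distinct. Choose $q$ and a unit vector $v$ for which the numbers $m_i:=2+\langle v,\nabla\Lambda_{\bar\mu_i}(q)\rangle$ are distinct. With $B=qp^\top$ and $w\perp p$, run for unit time the field
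$$\mathbf P_xw\;\sigma\big(\varrho(2+\langle v,a_B[\mu](x)\rangle)-A(1-z)\big).$$
Its speed is $O(\varrho)$, so the $i$-th measure stays within $o(1)$ of $\bar\mu_i$. In the coordinate $\xi$, its flow therefore converges to translation by $m_iw$.

Discard an arbitrarily small part of each $\omega_i$ to make its support compact. Take $w$ long and parallel to the $\xi_2$-axis. The translated measures then have atomless $\xi_2$-marginals with disjoint supports. So one Borel map $f$ sends each marginal to its target, scaled to the retained mass. Apply Lemma 4.1 to the sum of the translated measures, and finally let $\varrho\to0$. ∎

### C. Reading with two heads

Let $I_0,\dots,I_h$ be consecutive compact intervals. All flows start at the left end of $I_0$. On $I_l$, fix an invertible matrix $B_l$, a matrix $A_l$, a vector $b_l$ and a unit vector $e_l$. Let $\phi_t$ be the flow of the *drift* $\mathbf P_x(A_l\hat B_lx+b_l)$.

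Let $D$ be the union of two disjoint open caps $D_\pm$, and let $\psi\in C_c^\infty(D)$ be nonnegative. We assume that

$$\phi_t^{-1}\hat B_l\phi_t(\bar D)\subset D\setminus\operatorname{supp}\psi\qquad(t\in I_l).\tag{6}$$

In words, tokens in the caps look only at a blank part of the caps. Put $\psi_t=\psi\circ\phi_t^{-1}$, and let $\Phi_t$ be the flow of

$$\mathbf P_x\Big(A_l\hat B_lx+b_l+\mathbf P_{e_l}\nabla(\psi_t\circ\hat B_l)(x)\Big).\tag{7}$$

Let $\mu$ have full support. For $\alpha,\kappa>0$, define the *written measure* $\mu^{\alpha,\kappa}$ to be $\mu$ outside $D$ and $N_\pm e^{-\kappa\alpha\psi}\mu$ on $D_\pm$, where the constants $N_\pm$ preserve the mass of each cap. Note that $1\le N_\pm\le1/\mu(D_\pm\setminus\operatorname{supp}\psi)$.

*Proposition 4.3:* Let $X_t$ be the characteristic flow, for the initial measure $\mu^{\alpha,\kappa}$, of the non-local field

$$\mathbf P_x\Big(A_la_{\kappa^2B_l}+b_l+\alpha^{-1}\mathbf P_{e_l}B_l^\top\big(a_{\kappa^2B_l}-a_{\kappa B_l}\big)\Big).\tag{8}$$

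Then
$$\lim_{\alpha\to0}\ \limsup_{\kappa\to\infty}\ \sup_{t,x}|X_t(x)-\Phi_t(x)|=0.$$

*Proof:* We omit the index $l$.

*Step 1: The limit at fixed $\alpha$.* For $q\in B\mathcal S$, consider the function $y\mapsto\langle q,y\rangle-\alpha\psi_t(y)$ on $\mathcal S$. At $\alpha=0$ it has a unique, nondegenerate maximum. So for small $\alpha$ it has a unique maximizer $Y_t(q)$, smooth in $q$. The equation $\mathbf P_Yq=\alpha\nabla\psi_t(Y)$ gives
$$\hat q-Y_t(q)=\alpha\nabla\psi_t(\hat q)/|q|+O(\alpha^2).$$
Also, $Y_t(q)=\hat q$ as soon as either of these two points lies outside $\operatorname{supp}\psi_t$.

Let $\Phi^\alpha_t$ be the flow of (8) with $a_{\kappa^2B}$ replaced by $\hat Bx$ and $a_{\kappa B}$ by $Y_t(Bx)$. Since
$$\nabla(\psi_t\circ\hat B)(x)=B^\top\nabla\psi_t(\hat Bx)/|Bx|,$$
we have $\Phi^\alpha\to\Phi$ uniformly as $\alpha\to0$. By (6), $\Phi^\alpha_t=\phi_t$ on $\bar D$. Hence $\psi_t\circ\Phi_t^\alpha=\psi$ on all of $\mathcal S$.

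Fix $\alpha$, and set
$$\delta(t)=\sup_{\mathcal S}|X_t-\Phi^\alpha_t|,\qquad\delta_D(t)=\sup_{\bar D}|X_t-\Phi^\alpha_t|.$$
We show that $\delta\to0$ as $\kappa\to\infty$. Below, $C$ does not depend on $\kappa$, and all $o(1)$ terms are uniform. For $x_0\in\mathcal S$, write
$$x=X_t(x_0),\qquad x^*=\Phi^\alpha_t(x_0),\qquad y_0=(\Phi_t^\alpha)^{-1}(\hat Bx^*).$$

*Step 2: Blank queries.* Put $m(s)=\inf_y\mu(\mathcal B(y,s))>0$. Choose $s=s_\kappa\to0$ so slowly that $\kappa^{-1}\log m(s)\to0$. The map $X_t$ sends $\mathcal B(y_0,s)$ to within $C(\delta+s)$ of $\hat Bx$. This ball has written mass at least $m(s)e^{-C\kappa}$. If $y_0\notin\operatorname{supp}\psi$, its written mass is at least $m(s)e^{-C\kappa s^2}$. Lemma 2.1 therefore gives

$$|a_{\kappa^2B}(x)-\hat Bx^*|\le C\delta+o(1)\tag{9}$$

in all cases, and

$$|a_{\kappa B}(x)-Y_t(Bx^*)|\le C\delta+o(1)\tag{10}$$

when $y_0\notin\operatorname{supp}\psi$.

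If $x_0\in\bar D$, then (6) places $y_0$ in a fixed compact subset of $D\setminus\operatorname{supp}\psi$. Both estimates then hold with $\delta_D$ in place of $\delta$. Gronwall's inequality yields $\sup_t\delta_D\to0$.

*Step 3: Queries into the program.* Let $y_0\in\operatorname{supp}\psi$. The head $a_{\kappa B}(x)$ averages $X_t(y)$ against weights proportional, up to bounded factors, to $e^{\kappa J(y)}d\mu(y)$, where
$$J(y)=\langle Bx,X_t(y)\rangle-\alpha\psi(y).$$
Let $J^*$ be the same function with $\Phi^\alpha_t$ in place of $X_t$. Its unique maximizer is $y^*=(\Phi^\alpha_t)^{-1}Y_t(Bx)$. By compactness, for each $r>0$ there is $g(r)>0$, independent of $(t,x)$, such that $J^*\le J^*(y^*)-g(r)$ outside $\mathcal B(y^*,r)$.

For $x=x^*$, the point $y^*$ lies in $\operatorname{supp}\psi$. So there are $r_0,\delta_0>0$ such that $\delta\le\delta_0$ implies
$$\mathcal B(y^*,r_0)\subset D,\qquad J\le J^*(y^*)-g(r_0)/2\ \text{ outside }D.$$
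On $D$ we have $|J-J^*|\le C\delta_D=o(1)$. Since $\mu$ has full support, the weights concentrate at $y^*$, uniformly. Thus $a_{\kappa B}(x)=Y_t(Bx)+o(1)$, and (10) holds in this case too.

Consequently $\delta(t)\le C\int^t\delta+o(1)$ as long as $\delta\le\delta_0$. Gronwall's inequality finishes the proof. ∎

### D. Designing the program

Let $d\ge3$, and let $\nu$ satisfy (4) with $h<\infty$. Choose $p\in\mathcal S$ with $\langle p,e_l\rangle\ne0$ for all $l$, and put
$$x':=\mathbf P_px,\qquad f_l:=e_l/\langle p,e_l\rangle,\qquad c_l:=\operatorname{sign}\langle p,e_l\rangle.$$
The drift on $I_l$ will be $c_l\mathbf P_xp$. It preserves the longitude $x'/|x'|$ and crosses $\partial H_{e_l}$ into $H_{e_l}$. Add a preliminary interval $I_0=[-T_0,0]$, with $e_0=f_0=p$ and $c_0=0$. Let $\Gamma(t)$ be the integral from $0$ to $t$ of the step function with values $c_l$.

The *tape* $\mathcal T:=\{\pm1\}\times p^\perp$ has two sheets, which will be magnified pictures of the sphere near $\pm p$. Given invertible linear maps $O_l$ of $p^\perp$, define for $t\in I_l$

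$$\Theta_t(x):=\Big(\varsigma,\ e^{\varsigma\Gamma(t)}\frac{O_lx'}{|\langle f_l,x\rangle|}\Big),\qquad\varsigma=\operatorname{sign}\langle f_l,x\rangle.\tag{11}$$

This is a diffeomorphism from $\mathcal S\setminus\partial H_{e_l}$ onto $\mathcal T$. We write $|\Theta_t|$ for the norm of its second component.

A *program* is a nonnegative $\psi\in C_c^\infty(\mathcal T)$ vanishing near the two origins. It defines a field that is smooth on each $I_l\times\mathcal S$:

$$v_\psi(t,x):=\mathbf P_x\Big(c_lp+\mathbf P_{e_l}\nabla(\psi\circ\Theta_t)(x)\Big).\tag{12}$$

*Proposition 4.4:* For every $\epsilon>0$ there are $T_0$, maps $O_0,\dots,O_h$ and programs $\psi_1,\dots,\psi_n$ whose flows satisfy
$$\mathcal W_1\big((\Phi_{it})_\#\nu_{i0},\ \nu_{i,\max(t,0)}\big)\le\epsilon\qquad(-T_0\le t\le T).$$

*Proof:* It suffices to obtain an absolute multiple of $\epsilon$. The shared parameters will only have to be generic, small enough or large enough. We therefore treat one $i$ and drop that index.

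*Step 1: Itineraries.* Replace $\nu$ by its piecewise linear interpolation on a fine grid containing the endpoints of the $I_l$. This preserves (4). Refine the grid to $0=t_0<\dots<t_K=T$ so that consecutive measures have a common part of mass at least $1-\epsilon$.

For $[t_{k-1},t_k]\subset I_l$, couple $\nu_{t_{k-1}}$ with $\nu_{t_k}$ by leaving the common part in place. By (4), the remainders can be coupled so that no mass leaves $H_{e_l}$. Gluing these couplings gives a random sequence $Z=(Z_0,\dots,Z_K)$.

By Vitali's covering theorem, choose finitely many disjoint closed balls $G_j$ of diameter at most $\epsilon$, avoiding $\pm p$ and $\partial H_p$, whose masses $w_j=\nu_0(G_j)$ satisfy $0<w_j\le\delta$ and $\sum_jw_j\ge1-\delta$. Independently for each $j$, draw $z_j=(z_{j0},\dots,z_{jK})$ from the law of $Z$ given $Z_0\in G_j$.

For any function $g$ with $|g|\le2$, the sum $\sum_jw_jg(z_j)$ has mean within $2\delta$ of $\mathbb Eg(Z)$ and variance at most $4\delta$. Apply Chebyshev's inequality to the indicators of $\{Z_k\ne Z_{k-1}\}$ and to a finite net of Lipschitz functions of each $Z_k$. For $\delta\le\epsilon$ small enough, some outcome satisfies

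$$\sum_{j:\,z_{jk}\ne z_{j,k-1}}w_j<2\epsilon,\qquad\sup_g\Big|\sum_jw_jg(z_{jk})-\int g\,d\nu_{t_k}\Big|<\epsilon\tag{13}$$

for all $k$. The supremum is over 1-Lipschitz $g$ with $g(p)=0$.

Almost surely, the points $z_{jk}$ avoid $\pm p$ and all $\partial H_{e_l}$, and $z_{j0}$ is interior to $G_j$. Call a maximal run of equal consecutive points of $z_j$ a *stay*. After a small perturbation, different stays have different longitudes.

*Step 2: Routes.* We build paths $\gamma_j:[0,T]\to\mathcal S$. Let $\gamma_j=z_{jk}$ near $t_k$, and on all of $[t_{k-1},t_k]$ if $z_{j,k-1}=z_{jk}$. If the itinerary enters $H_{e_l}$ during a step in $I_l$, let $\gamma_j$ follow the drift across $\partial H_{e_l}$ on a short interval in the middle of that step. Use a new longitude for each crossing.

Consider the *traces* $t\mapsto\Theta_t(\gamma_j(t))$, $t\in I_l$. A stay traces a radial segment, at nonzero speed because $c_l\neq0$. A sufficiently short crossing traces two radial half-lines, one on each sheet, also at nonzero speed. For generic rotations $O_1,\dots,O_h$, all these segments and half-lines, over all $j$ and $l$, have different directions.

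Each remaining time gap begins and ends on the same sheet. Fill the gaps one at a time with smooth regular embedded arcs. Each arc is chosen to match smoothly at its ends and otherwise to avoid the origin and everything drawn before. This is possible because the complement of the earlier arcs is connected. For $d\ge4$ that follows from their codimension. For $d=3$, each itinerary crosses at most once in $I_l$, so the arcs are disjoint compact arcs and half-lines, which do not separate the plane.

On the gaps, define $\gamma_j$ by applying $\Theta_t^{-1}$. The traces are now finitely many disjoint, properly embedded arcs avoiding the origins.

*Step 3: Prescribing the differential.* For $x\notin\partial H_{e_l}$, the vector $e_l$ is not tangent at $x$. So $\mathbf P_x\mathbf P_{e_l}$ is positive definite on the tangent space. The equation $\dot\gamma_j=v_\psi(t,\gamma_j)$ therefore prescribes $d\psi$ along the traces as a smooth covector field. This field vanishes near the infinite ends, where $\gamma_j$ follows the drift.

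Integrate it along each arc, and add a constant to make the result positive. Extend affinely in the normal directions, with the prescribed derivative, and cut off within thin disjoint neighborhoods of the arcs. Near the infinite ends, take these neighborhoods to be cones. We obtain a smooth $\psi\ge0$ that has the prescribed differential, vanishes near the origins, and is constant on a cone around the far part of each half-line.

Thus $v_\psi$ equals the drift near each crossing point. It is smooth near the graph of $\gamma_j$ over each $I_l$, and $\gamma_j$ is one of its trajectories.

*Step 4: Compact support.* Multiply $\psi$ by $\chi(|\zeta|/\lambda)$, where $\zeta$ is the tape coordinate and $\chi\ge0$ is a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Near the graph of $\gamma_j$, this changes the field only in the band $|\langle x,e_l\rangle|\le C/\lambda$. The change is bounded independently of $\lambda$, because
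$$\nabla\log|\Theta_t(x)|=\frac{x'}{|x'|^2}-\frac{f_l}{\langle f_l,x\rangle}$$
and $\mathbf P_{e_l}$ annihilates the singular term.

In the band, $\frac d{dt}\langle x,e_l\rangle=|\langle p,e_l\rangle|+O(1/\lambda)$. So a trajectory spends time $O(1/\lambda)$ there. Apply Gronwall's inequality with the Lipschitz constant of the uncut field. For large $\lambda$, all trajectories starting at time $0$ in some neighborhood $U_j$ of $z_{j0}$ stay within $\epsilon$ of $\gamma_j$ and a fixed distance away from $\pm p$. Fix such a $\lambda$.

*Step 5: Gathering the mass.* Let $\beta_j$ be smooth, positive exactly on the interior of $G_j$, and zero elsewhere, with a maximum at $z_{j0}$ as its only critical point in that interior. Take $O_0=\theta I$, and let $\Theta$ be the time-independent map (11) on $I_0$.

For small $\theta>0$, the sets $\Theta(G_j)$ are so close to the origins that they miss $\operatorname{supp}\psi$ and the traces of the trajectories in Step 4. Add $\sum_j\beta_j\circ\Theta^{-1}$ to $\psi$. The result is a program, and those trajectories are unaffected.

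During $I_0$, the interior of $G_j$ is invariant, and on it $\frac d{dt}\beta_j=|\mathbf P_p\nabla\beta_j|^2$. This is positive except at $z_{j0}$, so every interior point converges to $z_{j0}$. For large $T_0$, all but $\epsilon$ of the mass in the balls reaches the corresponding sets $U_j$ by time $0$.

For $t\le0$, all but $\epsilon$ of the mass moves by at most $\epsilon$. For $t\in[t_{k-1},t_k]$, the first part of (13) shows that the mass from $G_j$ is within $\epsilon$ of $z_{jk}$, apart from a total mass $O(\epsilon)$. The second part of (13) gives the claim. ∎

### E. Assembling the control

*Proof of Theorem 3.1:* By Proposition 4.1 and the definition of $\mathsf h_\epsilon$, it suffices to track an ensemble with $\mathsf h(\nu)=h<\infty$ to any accuracy with $h+21$ pieces. Take the data of Proposition 4.4. For $\eta>0$, put
$$B_l=\eta O_l\mathbf P_p+pf_l^\top,\qquad A_l=0,\qquad b_l=c_lp,\qquad\iota(\varsigma,\zeta)=\frac{\varsigma p+\eta\zeta}{|\varsigma p+\eta\zeta|}.$$
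Then $B_l$ is invertible, and $\hat B_lx=\iota(\varsigma,O_lx'/|\langle f_l,x\rangle|)$ with $\varsigma$ as in (11).

The drift flow $\phi_t$ fixes $\varsigma p$ and has derivative $e^{-\varsigma\Gamma(t)}I$ there. Hence $\iota^{-1}\phi_t^{-1}\hat B_l\to\Theta_t$ as $\eta\to0$, locally in $C^1$ off $\partial H_{e_l}$ and uniformly in $t$. Place the program $\psi_i$ on the sphere as $\psi_i\circ\iota^{-1}$, extended by zero. The gradient term in (7) then vanishes in a neighborhood of $\partial H_{e_l}$ that does not depend on small $\eta$. So the fields (7) converge uniformly to (12), and their flows converge.

Let $D=\{x\in\mathcal S:|x'|<r\}$. On $\phi_t(\bar D)$ we have $|x'|\le e^Tr$, and therefore $|\Theta_t|\le Cr$. Choose the remaining parameters in the following order.

1) Take $r\le\epsilon$ so small that all $\psi_i$ vanish for $|\zeta|\le3Cr$, and that the $\nu_{i0}$ have distinct restrictions to $\mathcal S\setminus D$.

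2) Take $\eta$ so small that the placed programs are supported in $D$, that (6) holds, and that the flows of (7) are within $\epsilon$ of those of (12).

3) Take $\alpha$ small and then $\kappa$ large, so that the error in Proposition 4.3, with $\mu=\nu_{i0}$, is at most $\epsilon$ for every $i$.

The field (8) does not depend on $i$. Since $A_l=0$, it has the form (3) with ranges in $e_l^\perp$, so it is an admissible control with $h+1$ pieces. Writing only redistributes mass within $D_\pm$, and the sets $\phi_t(D_\pm)$ have diameter $O(e^Tr)$. Thus, started from the written measures, the solutions stay within $O(\epsilon)$ of $\nu_{i,\max(t,0)}$, with a constant depending only on $T$. By continuity, the same holds for all initial measures close enough to the written ones.

Apply Proposition 4.2 in $D_+$ and then in $D_-$. These twenty ideal pieces take the $\nu_{i0}$ as close as we wish to the written measures. They move mass only within the caps, so the measures stay within $2r$ of $\nu_{i0}$ throughout. Lemma 2.2 converts them into twenty admissible pieces with an arbitrarily small further error.

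Finally, rescale time so that these twenty pieces and $I_0$ occupy a short interval $[0,\tau]$, and map $I_1,\dots,I_h$ affinely onto $[\tau,T]$. By uniform continuity of $\nu$, this adds an error that tends to $0$ with $\tau$. The control has $20+1+h$ pieces. ∎

*Proof of Theorem 3.2:* Repeat the construction with $h=1$, $e_1=p$ and $O_1=I$. Choose a unit vector $u\perp p$, and set $A_1=-\eta^{-1}pu^\top$. The field (8) is admissible with $d+1$ neurons. The drift on $I_1$ becomes $(1-\langle u,x\rangle/|B_1x|)\mathbf P_xp$. As $\eta\to0$, it converges smoothly off $\partial H_p$ to
$$v^0(x)=\Big(1-\frac{\langle u,x\rangle}{|\langle p,x\rangle|}\Big)\mathbf P_xp.$$
The linearizations at $\pm p$ are unchanged. Hence (11) and the verification of (6) carry over, with $e^{2T}$ in place of $e^T$. Using $v^0$ as the drift in Subsection D requires three changes.

First, $v^0$ preserves longitudes and crosses the equator in finite time in both directions. It enters $H_p$ where $\langle u,x\rangle<0$ and leaves where $\langle u,x\rangle>0$. So Step 1 needs no monotonicity, and each crossing is placed where $\langle u,x\rangle$ has the appropriate sign.

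Second, an arc in Step 2 may now have two infinite ends. The sheets have dimension $d-1\ge3$, so the complement of the arcs is still connected.

Third, $v^0$ is unbounded at a crossing, which affects Step 4 and the limit $\eta\to0$. In a small fixed neighborhood of the crossing point, the field (7) has the form $g\mathbf P_xp+\mathbf P_xw$ with $|g|\ge2$ and $w\perp p$ bounded. This holds uniformly for large $\lambda$ and for $\eta$ small given $\lambda$. Take $s=\langle p,x\rangle$ as the independent variable there. Since
$$\dot s=g(1-s^2)-s\langle x,w\rangle,$$
the derivatives $dt/ds$ and $dx/ds$ are uniformly bounded. As $\eta\to0$ and then $\lambda\to\infty$, they converge locally uniformly in $s\ne0$ to the corresponding expressions for $v^0$, which are Lipschitz across $s=0$. Apply Gronwall's inequality in $s$ near the crossings and in $t$ elsewhere. This gives the conclusion of Step 4 for a large $\lambda$ and all small $\eta$.

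The rest of the proof is unchanged. The first 21 pieces fit in $[0,\tau]$, and one piece follows them. ∎

*Proof of Corollary 3.1:* Fix a unit vector $e$. Two tuples $(\rho_i)$ and $(\rho_i')$ in $\mathcal P_{ac}(\mathcal S)$ can be joined in two stages. First interpolate linearly those $i$ with $\rho_i'(H_e)\ge\rho_i(H_e)$, while the others wait. Then interpolate the others. The two stages satisfy (4) with normals $e$ and $-e$, and they can be run in either order.

For Statement 1, divide $[0,T]$ into $m=\lfloor LT/\epsilon\rfloor+1$ equal steps, and join consecutive values of $\nu$ in this way. The error is at most $LT/m<\epsilon$. If the order of the stages alternates, adjacent stages merge. Hence $\mathsf h_\epsilon\le m+1$, and Theorem 3.1 applies.

For Statement 2, the masses of $H_e$ are $\frac12\pm C_d\langle v(t),e\rangle$ with $C_d>0$. The densities are bounded. Approximating the indicator of $H_e$ by $\epsilon^{-1/2}$-Lipschitz functions shows that an error $\epsilon$ in $\mathcal W_1$ changes these masses by $O(\sqrt\epsilon)$. So, on an interval where an $\epsilon$-close ensemble satisfies (4), the oscillation of $\langle v(t),e\rangle$ is $O(\sqrt\epsilon)$. The first $d$ derivatives of $v$ are everywhere linearly independent, so on an interval of length $\ell$ this polynomial oscillates by at least $c\ell^d$. Thus $\ell=O(\epsilon^{1/(2d)})$, which gives the lower bound.

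Conversely, split $[0,1]$ into intervals of length $\ell$. On each, choose $e$ orthogonal to the first $d-1$ derivatives of $v$ at the left endpoint. The masses of $H_e$ then vary by $O(\ell^d)$. Make them constant by transferring mass uniformly between the two bands $\{0<\pm\langle x,e\rangle<C\ell^d\}$. For large $C$ the densities remain positive, and the cost in $\mathcal W_1$ is $O(\ell^{2d})$. Just before the end of each interval, return to $\nu$ in two short stages as above. This gives $\mathsf h_\epsilon=O(1/\ell)$ for $\epsilon\asymp\ell^{2d}$, and Theorem 3.1 completes the proof. ∎

## REFERENCES

[1] D. O. Adu and B. Gharesifard, "Approximate controllability of continuity equation of transformers," *IEEE Control Systems Letters*, vol. 8, pp. 964–969, 2024.

[2] B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet, "A mathematical perspective on transformers," *arXiv preprint arXiv:2312.10794*, 2023.

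[3] K. Elamvazhuthi, B. Gharesifard, A. L. Bertozzi, and S. Osher, "Neural ODE control for trajectory approximation of continuity equation," *IEEE Control Systems Letters*, vol. 6, pp. 3152–3157, 2022.

[4] D. Ruiz-Balet and E. Zuazua, "Neural ODE control for classification, approximation, and transport," *SIAM Review*, vol. 65, no. 3, pp. 735–773, 2023.

[5] A. Álvarez-López, A. Hadj Slimane, and E. Zuazua, "Interplay between depth and width for interpolation in neural ODEs," *arXiv preprint arXiv:2401.09902*, 2024.

[6] B. Geshkovski and D. Ruiz-Balet, "Constructive conditional normalizing flows," *arXiv preprint arXiv:2602.08606*, 2026.

[7] B. Geshkovski, P. Rigollet, and D. Ruiz-Balet, "Measure-to-measure interpolation using Transformers," *arXiv preprint arXiv:2411.04551*, 2024, revised 2026.

[8] E. Goncharova, N. Pogodaev, and M. Staritsyn, "Local projected controllability of nonlocal continuity equations," *arXiv preprint arXiv:2610.22550*, 2026.

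[9] T. Furuya, M. V. de Hoop, and G. Peyré, "Transformers are universal in-context learners," *arXiv preprint arXiv:2408.01367*, 2024.

[10] A. Giannou, S. Rajput, J.-Y. Sohn, K. Lee, J. D. Lee, and D. Papailiopoulos, "Looped transformers as programmable computers," in *International Conference on Machine Learning*, 2023.

[11] A. Petrov, P. H. S. Torr, and A. Bibi, "Prompting a pretrained transformer can be a universal approximator," in *International Conference on Machine Learning*, 2024.

[12] M. E. Sander, P. Ablin, M. Blondel, and G. Peyré, "Sinkformers: Transformers with doubly stochastic attention," in *International Conference on Artificial Intelligence and Statistics*, 2022.

[13] D. Yarotsky, "Elementary superexpressive activations," in *International Conference on Machine Learning*, 2021.

[14] B. Piccoli and F. Rossi, "Transport equation with nonlocal velocity in Wasserstein spaces: Convergence of numerical schemes," *Acta Applicandae Mathematicae*, vol. 124, pp. 73–105, 2013.
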